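# Lower Bounds for Symbolic Factual Change in DEL under Arbitrary State Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on the binary decision diagrams used in symbolic model checking for Dynamic Epistemic Logic (DEL). They hold for every encoding of states and every variable order that keeps each variable next to its primed copy. Our main result is a single S5 transformer with factual change, for two agents and with preconditions of modal depth one, such that $n$ updates can force size $2^{n^\delta}$ for a fixed $\delta>0$. This holds with any number of auxiliary variables, even if only formulas about one atom must be preserved. Boolean preconditions give size $O(n)$. However, for a boolean transformer outside S5 we show that minimizing the number of variables or states increases the size from linear to exponential.

## 1 Introduction

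Symbolic model checkers for DEL describe a Kripke model by a few boolean functions and store these as Binary Decision Diagrams (BDDs) [7,9]. Gattinger [11] extended this method to actions that change facts. His *transformers* save the old value of each modified atom in a fresh variable, so the vocabulary grows with every update. He gives a rule for deleting some of these variables and leaves open how far such "garbage collection" can go.

Behind this lies the question whether the method can avoid state explosion. Fix finitely many facts and actions. After $n$ actions the Kripke model may have exponentially many worlds. Is there always *some* structure of polynomial size that satisfies the same formulas?

**Example 1.** A coin is tossed $n$ times, in view of agent $b$ and hidden from agent $a$. Each result overwrites the atom $p$. The transformer from [11] yields a structure with $2n+1$ variables and $2^n$ states. Yet one variable and two states suffice to evaluate all formulas about $p$.

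A lower bound for the particular functions produced by a transformer therefore does not answer the question. A competing structure may merge equivalent states, split a world into many states, and use variables with any meaning it likes. Only the boundedly many original atoms have a prescribed interpretation.

We show that the answer is still negative. Throughout we use the usual interleaved order for primed variables.

- For one fixed two-agent S5 transformer of modal depth one, $n$ updates lead to a situation for which every equivalent structure has size at least $2^{n^\delta}$ (Theorem 2).
- At modal depth zero the size stays linear if all copied variables are kept (Proposition 1). But for one such transformer, which is not S5, every equivalent structure with nearly minimal vocabulary has size $2^{\Omega(n)}$ (Theorem 3).

In our hard model each of the central worlds stores a large square table, and short paths reveal the inner product of any two small subtables. We show that in every small structure, however it encodes tables, there are two subtables controlled by different parts of the variable order. A subtable with $d^2$ entries is addressed by only $2d$ indices. Hence the path to their inner product is too short to carry the necessary information between the two parts.

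Sections 2 and 3 recall the framework and the one property of BDDs that we need. Section 4 constructs the hard models. Section 5 contains the combinatorial lemmas and Section 6 the main result. We turn to garbage collection in Section 7 and discuss other work in Section 8.

**Definition 1 (Languages and Notation).** Let $\mathcal L(V)$ be the epistemic language with atoms $V$ and operators $\Box_i$ and $\Diamond_i$. We write $\equiv_V$ for agreement on $\mathcal L(V)$ and $\equiv_p$ if $V=\{p\}$. On finite models this coincides with bisimilarity. Assignments are identified with sets of atoms, and primes denote fresh copies. We let $[n]=\{1,\dots,n\}$. Logarithms and the Shannon entropy $H$ are to base 2.

## 2 Structures, Transformers and Size

The first two definitions are from [7,11].

**Definition 2.** A *belief structure* $\mathcal F=(V,\theta,\Omega)$ consists of a finite vocabulary $V$, a boolean function $\theta$ over $V$, and a boolean function $\Omega_i$ over $V\cup V'$ for each agent $i$. Its *states* are the $s\subseteq V$ with $s\vDash\theta$. For states $s,t$ there is a *step* $s\to_i t$ iff $s\cup t'\vDash\Omega_i$. Formulas are evaluated in the resulting Kripke model $\mathcal M(\mathcal F)$. A *scene* is a structure with a distinguished state.

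**Definition 3.** A *transformer* $\mathcal X=(V^+,\theta^+,V_-,\theta_-,\Omega^+)$ for $V$ consists of fresh atoms $V^+$, an event law $\theta^+\in\mathcal L(V\cup V^+)$, modified atoms $V_-\subseteq V$, boolean postconditions $\theta_-(q)$ over $V\cup V^+$, and boolean functions $\Omega_i^+$ over $V^+\cup V^{+\prime}$.

The structure $\mathcal F\times\mathcal X$ has the vocabulary $V\cup V^+\cup V_-^\circ$ and the laws
$$(\theta\wedge\|\theta^+\|_{\mathcal F})^\circ\wedge\bigwedge_{q\in V_-}\big(q\leftrightarrow\theta_-(q)^\circ\big)\qquad\text{and}\qquad\Omega_i^\circ\wedge\Omega_i^+ .$$
Here $\|\theta^+\|_{\mathcal F}$ is the boolean equivalent of $\theta^+$ on $\mathcal F$, and $\circ$ replaces the modified atoms and their primed versions by fresh copies.

We write $\mathcal F\times\mathcal X^n$ for $n$ applications, with fresh variables each time. The *modal depth* of $\mathcal X$ is that of $\theta^+$. If it is zero, we call $\mathcal X$ *boolean*.

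We will specify transformers by action models with the usual product update. Every finite action model $\mathcal A$ with boolean postconditions translates to a transformer $\mathsf{Trf}(\mathcal A)$ of the same modal depth, and the two updates agree [11, Definition 9 and Theorem 2]. As product update preserves bisimilarity, each world of $\mathcal M(\mathcal F)\times\mathcal A^n$ is $\equiv_V$-equivalent to a state of $\mathcal F\times\mathsf{Trf}(\mathcal A)^n$. We call $\mathsf{Trf}(\mathcal A)$ an *S5 transformer* if all relations of $\mathcal A$ are equivalences.

**Definition 4 (Size).** Given an order $p_1,\dots,p_m$ of the vocabulary, represent $\theta$ by a BDD in this order and each $\Omega_i$ by a BDD in the order $p_1,p_1',\dots,p_m,p_m'$. The *size* of a structure or scene is $m$ plus the total number of nodes, including terminals, minimized over all orders of the vocabulary.

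Our lower bounds also cover the knowledge structures of [7], because observing a set $O_i$ is described by $\bigwedge_{q\in O_i}(q\leftrightarrow q')$, which has $O(m)$ nodes.

The following is a BDD version of the fact that propositional actions generate regular structures [4].

**Proposition 1.** *For fixed $\mathcal F$ and a fixed boolean transformer $\mathcal X$, the size of $\mathcal F\times\mathcal X^n$ is $O(n)$.*

*Proof.* Put $V\setminus V_-$ first. List the other variables in chronological groups: the values of $V_-$ at time 0, the first copy of $V^+$, the values of $V_-$ at time 1, and so on. Each law is a conjunction in which every conjunct mentions only $V\setminus V_-$ and at most three consecutive groups, possibly primed. After reading an initial segment of the order it suffices to remember boundedly many variables and whether a completed conjunct was false. Thus there are $O(1)$ nodes per variable. ∎

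## 3 Mixing States

Fix a structure of size at most $S$ and an order $p_1,\dots,p_m$ witnessing this.

**Definition 5.** A *cut* is a number $c\in\{0,\dots,m\}$. It divides an assignment $s$ into a left part $s^L$ on $p_1,\dots,p_c$ and a right part $s^R$. The *mix* of $s$ and $\tilde s$ is $s|\tilde s:=s^L\cup\tilde s^R$.

The *colour* of a step $s\to_i t$ at $c$ consists of two BDD nodes: the one reached in $\Omega_i$ after reading the left parts of $s$ and $t$, and the one reached in $\theta$ after reading $t^L$. The colour of a path is the sequence of the colours of its steps.

At each cut there are at most $S^2$ colours of steps.

**Lemma 1.** *Suppose the paths $s_0\dots s_\ell$ and $\tilde s_0\dots\tilde s_\ell$ use the same sequence of agents and have the same colour. If $s_0|\tilde s_0$ is a state, then $s_0|\tilde s_0,\dots,s_\ell|\tilde s_\ell$ is a path with these agents.*

*Proof.* For each step, the left parts from the first path lead to the same BDD nodes as those from the second. From these nodes the right parts from the second path are accepted. ∎

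A *path formula* of length $\ell$ has the form $\Diamond_{i_1}(l_1\wedge\Diamond_{i_2}(l_2\wedge\dots\wedge\Diamond_{i_\ell}l_\ell))$, where each $l_h$ is $p$ or $\neg p$.

**Lemma 2.** *For each cut and each path formula $\varphi$ of length $\ell$ there are at most $S^{2\ell}$ pairs of sets $\gamma=(L_\gamma,R_\gamma)$, called certificates, such that a state $s$ satisfies $\varphi$ iff $s^L\in L_\gamma$ and $s^R\in R_\gamma$ for some $\gamma$.*

*Proof.* For each path colour, consider the states from which a path of this colour witnesses $\varphi$. Let $L_\gamma$ and $R_\gamma$ be their sets of left and right parts. If a state has its parts in $L_\gamma$ and $R_\gamma$, mix the two corresponding paths by Lemma 1. They agree on $p$ after every step, so their mix witnesses $\varphi$. The converse is immediate. ∎

## 4 Tables as Kripke Models

Let $k$ be a large power of two and put
$$N=k^{84},\qquad d=k^{18}.$$
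A *table* is an array $z\in\{0,1\}^{N\times N}$. A *window* of side $e$ is a tuple $W=(i_1,\dots,i_e;j_1,\dots,j_e)$ of elements of $[N]$, with repetitions allowed. For any $N\times N$ array $X$, let $X[W]$ be the $e\times e$ array with entries $X(i_u,j_v)$.

We use two kinds of *tests* on tables. The entry test $(i,j)$ has the value $z(i,j)$. The product test $(W,\tilde W)$, for two windows of side $d$, has the value
$$\sum_{u,v\in[d]}z[W](u,v)\cdot z[\tilde W](u,v)\pmod 2.$$
For a test $\tau$ and a bit $\varepsilon$, the word $w(\tau,\varepsilon)$ consists of one bit for the kind of $\tau$, then its indices with $\log N$ bits each, then $\varepsilon$. Let $T(z)$ be the set of all words $w(\tau,\tau(z))$.

For a binary word $w$, let $\hat w$ result from replacing each 0 by 0111 and each 1 by 0001, and then appending 0.

**Definition 6.** Consider the following tree. The root has one child for each table $z$. Below this child there is a separate path of $|\hat w|$ edges for each $w\in T(z)$, which we call a *tail*.

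The worlds of the S5 model $\mathcal M_k$ are the edges of this tree. Agent $a$ confuses two edges iff they share their endpoint of odd depth. Agent $b$ confuses them iff they share their endpoint of even depth. The edges at the root are the *central worlds* and satisfy $p$. Along the tail for $w$ the values of $p$ spell $\hat w$. The actual world is the central world of the zero table.

Let $\langle w\rangle$ be the path formula whose literals spell $\hat w$ and whose agents are $a,b,a,b,\dots$. The length of $\langle w(\tau,\varepsilon)\rangle$ is $O(\log k)$ for entry tests and $O(d\log k)$ for product tests.

**Lemma 3.** *The central world of $z$ satisfies $\langle w(\tau,\varepsilon)\rangle$ iff $\tau(z)=\varepsilon$.*

*Proof.* For right-to-left, follow the tail.

For the converse, let $w=w(\tau,\varepsilon)$ and take a walk witnessing $\langle w\rangle$. All maximal runs of equal letters in the encoded words have odd length. So the walk changes from $p$ to $\neg p$ only in $a$-steps, and from $\neg p$ to $p$ only in $b$-steps. In $\mathcal M_k$ any such step either enters a tail from its central world, or leads from the last world of a run to the first world of the next run.

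Between changes the walk stays within a run and advances by at most one world per step. It can switch between tails only at their first worlds. Hence, once it leaves the first run, it follows the tail of a single $\tilde w\in T(z)$. Moreover, each run of $\hat w$ except the last is at least as long as the corresponding run of that tail.

The two runs encoding a letter always have total length four, so these run lengths are equal. Thus $w$ is a prefix of $\tilde w$. Words of the same kind have the same length, so $w=\tilde w$. ∎

We now show that a fixed action model builds $\mathcal M_k$ quickly. We use Barrington's theorem [5], together with formula balancing [18]: every boolean formula is computed by a branching program of width five and polynomial length. Such a program is a list of instructions, each of which reads one input bit and accordingly applies one of two permutations to a five-valued register.

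**Lemma 4.** *There are a one-world S5 model $\mathcal M_0$, a finite S5 action model $\mathcal A$ of modal depth one with boolean postconditions, and a constant $C$ such that for all large $k$ and all $n\ge k^C$, some world of $\mathcal M_0\times\mathcal A^n$ is $\equiv_p$-equivalent to the actual world of $\mathcal M_k$.*

*Proof.* Name the nodes of the tree in Definition 6 by bit strings of a common length $k^{O(1)}$. A name lists the depth in unary and, where applicable, $z$ and $w$. A world is then an assignment $\sigma$ to two groups of bits: those *owned* by $a$ name its odd endpoint and those owned by $b$ name its even endpoint.

There are boolean formulas $\psi$ and $\chi$ of size $k^{O(1)}$ saying that $\sigma$ is a world and that it satisfies $p$. The only point to check is the condition $w\in T(z)$. Selecting an entry of $z$ by its address is a disjunction of $N^2$ terms, and the parity of $d^2$ bits has a formula of size $O(d^4)$.

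Our vocabulary consists of $p$, $\mathsf r$, $\mathsf{core}$, $\mathsf{odd}$, $\mathsf{end}$ and three atoms for the five-valued register. In $\mathcal M_0$ only $\mathsf{core}$ is true. Let $\mathcal A$ be the disjoint union of the following action models, for $i\in\{a,b\}$.

- All public boolean assignments to this vocabulary. Up to equivalence there are finitely many.
- The public announcement of $\mathsf r$.
- $\mathit{look}_i$: two events with preconditions $\Diamond_i\mathsf r$ and $\neg\Diamond_i\mathsf r$, setting $\mathsf r$ to $\top$ and $\bot$ respectively. Both agents confuse them.
- $\mathit{toss}_i$: two events with precondition $\top$, setting $\mathsf r$ to $\top$ and $\bot$. Only $i$ distinguishes them.
- $\mathit{copy}_i$: one event with precondition $\top$ and $\mathsf r:=\bot$, and one with precondition $\mathsf r$ and $\mathsf{core}:=\bot$, $\mathsf{odd}:=\neg\mathsf{odd}$. Only $i$ confuses them.

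Any sequence of $n$ of these actions yields a generated submodel of $\mathcal M_0\times\mathcal A^n$. We can pad with trivial assignments, so it suffices to build $\mathcal M_k$ in polynomially many steps.

*Storing bits.* For each bit number $f=1,2,\dots$ in turn, let $i_1$ be its owner and let $i_1,i_2,\dots$ alternate between the agents. Apply
$$\mathit{toss}_{i_1};\quad \mathsf r:=\mathsf r\wedge\mathsf{core};\quad \mathit{copy}_{i_1};\ \dots;\ \mathit{copy}_{i_f};\quad \mathsf{end}:=\mathsf{end}\vee\mathsf r.$$
After all bits are treated, the worlds are the pairs $(\sigma,P)$ where $\sigma$ is any assignment and the position $P$ is either $0$ or a pair $(f,h)$ with $\sigma_f=1$ and $h\in[f]$. The atom $\mathsf{core}$ marks position $0$, $\mathsf{odd}$ marks the positions with odd $h$, and $\mathsf{end}$ marks those with $h=f$.

Agent $j$ confuses $(\sigma,P)$ and $(\tilde\sigma,\tilde P)$ iff the assignments agree on the bits owned by $j$ and one of the following holds:

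- $P=\tilde P$;
- both positions belong to $\{0\}\cup\{(f,1)\mid j\text{ owns }f\}$;
- they are $(f,h-1)$ and $(f,h)$, where $j$ is the agent $i_h$ for bit $f$.

*Reading bits.* For bit $f$ consider the formula with $f$ diamonds
$$\Diamond_{i_1}(\mathsf{odd}\wedge\Diamond_{i_2}(\neg\mathsf{odd}\wedge\Diamond_{i_3}(\mathsf{odd}\wedge\cdots))),$$
with $\mathsf{end}$ added to the innermost literal. A witnessing walk from $(\sigma,0)$ must visit positions $(\tilde f,1),\dots,(\tilde f,f)$, and $\mathsf{end}$ forces $\tilde f=f$. Its first step preserves the bits of the owner, so $\sigma_f=1$. Conversely, if $\sigma_f=1$, such a walk exists with $\sigma$ unchanged. We can load the value of this formula into $\mathsf r$ with $O(f)$ assignments and *look* actions. These do not change the frame.

Hence we can run the branching programs for $\chi$ and $\psi$ in all worlds $(\sigma,0)$ at once. Assign the value of $\chi$ to $p$, assign the value of $\mathsf{core}\wedge\psi$ to $\mathsf r$, and announce $\mathsf r$. Restricted to $p$, the result is isomorphic to $\mathcal M_k$. ∎

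## 5 Grids and Windows

We first need a version of Pajor's lemma [16] for trees. Consider a finite binary tree whose inner nodes carry labels, with no label repeated along a branch. The two edges leaving an inner node are marked 0 and 1. A set $\Lambda$ of leaves *shatters* a set $E$ of labels if for every $\sigma:E\to\{0,1\}$ there is a leaf in $\Lambda$ whose branch meets each $e\in E$ and leaves it along $\sigma(e)$.

**Lemma 5.** *If there are at most $M\ge2$ labels and $|\Lambda|\ge M^r$, then $\Lambda$ shatters a set of $r$ labels.*

*Proof.* We show by induction on the tree that $\Lambda$ shatters at least $|\Lambda|$ sets. A single leaf shatters $\varnothing$. Now let $e$ label the root, and let $\mathcal S_0$ and $\mathcal S_1$ be the families shattered in the two subtrees. No set in them contains $e$. Then $\Lambda$ shatters all sets in $\mathcal S_0\cup\mathcal S_1$, and also $E\cup\{e\}$ for each $E\in\mathcal S_0\cap\mathcal S_1$. These are $|\mathcal S_0|+|\mathcal S_1|$ sets.

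Finally, fewer than $M^r$ sets have fewer than $r$ labels, and subsets of shattered sets are shattered. ∎

Suppose now that a scene $(\mathcal G,s_0)$ is $\equiv_p$-equivalent to the actual world of $\mathcal M_k$. Every $b$-successor $x$ of $s_0$ is equivalent to a central world, which is unique by Lemma 3. We write $z(x)$ for its table. All tables occur in this way.

The colour of $x$ at a cut is that of the step $s_0\to_b x$. If $x$ and $y$ have the same colour, then $x|y$ is again a $b$-successor of $s_0$ by Lemma 1. So $z(x|y)$ is defined.

**Lemma 6 (Grid).** *If $k$ is large and $\mathcal G$ has size at most $2^k$, then there are a cut and two sets $\mathsf L,\mathsf R$ of $b$-successors of $s_0$, all of one colour, such that $|\mathsf L|=|\mathsf R|=2^{N^2/k^4}$ and the tables $z(x|y)$ for $(x,y)\in\mathsf L\times\mathsf R$ are pairwise distinct.*

*Proof.* Suppose not. Let $Q=2^{O(k\log k)}$ bound the number of certificates for one value of one entry test, as given by Lemma 2. Put
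$$r=N^2/k^4,\qquad M=2N^2Q^2,\qquad h=\lceil r\log M\rceil,\qquad B=2(4M)^{3h}.$$
At a given cut, call a set of successors *left-controlled* if $z(x|y)=z(x)$ for all its members $x,y$. Call it *right-controlled* if always $z(x|y)=z(y)$.

*Claim.* At any cut, every nonempty set $Y$ of successors of one colour has a left- or right-controlled subset of size at least $|Y|/B$.

Assume that $Y$ has no such subset. Consider ordered pairs $(\gamma_0,\gamma_1)$ of certificates for opposite values of the same entry. There are at most $M$ of them. Each pair defines a *left switch* with the two sides
$$\{y\in Y\mid y^L\in L_{\gamma_0},\ y^R\in R_{\gamma_0}\cap R_{\gamma_1}\}\quad\text{and}\quad\{x\in Y\mid x^L\in L_{\gamma_1}\},$$
numbered 0 and 1. The sides are disjoint, since an entry has only one value. If $x$ is on side $\varepsilon$ and $y$ is on side 0, then $\gamma_\varepsilon$ applies to $x|y$. Conversely, whenever $z(x|y)\ne z(y)$, some left switch has $y$ on side 0 and $x$ on side 1. *Right switches* are defined by exchanging left and right.

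Let $Y'\subseteq Y$ have size at least $2|Y|/B$. Take a maximal family of disjoint pairs in $Y'$ with $z(x|y)\neq z(y)$. The remaining elements form a right-controlled set, so there are at least $|Y'|/4$ pairs. Thus some left switch has at least $|Y'|/(4M)$ elements of $Y'$ on each side. By symmetry the same holds for some right switch.

We can therefore split $Y$ repeatedly into a complete binary tree of nonempty sets, using left switches on the first $2h$ levels and right switches on the next $h$. No switch repeats along a branch, because its sides are disjoint.

By Lemma 5, the leaves below each node at depth $2h$ shatter some set of $r$ right switches. There are at most $M^r\le2^h$ such sets, so at least $2^h$ of these nodes yield the same one. By Lemma 5 again, those nodes shatter a set of $r$ left switches. Hence for all $\sigma,\tau\in\{0,1\}^r$ there is an element $y_{\sigma,\tau}\in Y$ on the sides $\sigma$ of these left switches and the sides $\tau$ of these right switches.

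The table of $y_{\sigma,0}|y_{0,\tau}$ reveals $\sigma$ through the left switches and $\tau$ through the right switches. So $\mathsf L=\{y_{\sigma,0}\}_\sigma$ and $\mathsf R=\{y_{0,\tau}\}_\tau$ are as in the lemma, contrary to our supposition. This proves the claim.

Now choose one successor for each of the $2^{N^2}$ tables. This set is right-controlled at the first cut and left-controlled at the last. Perform a binary search. At the middle cut, keep the largest colour class and apply the claim. Make this cut the new lower end if the resulting subset is right-controlled, and the new upper end otherwise.

After at most $k$ rounds we have a set that is right-controlled at some cut $c$ and left-controlled at $c+1$. If two of its members $x,y$ agree on $p_{c+1}$, then their mixes at these two cuts coincide, so $z(x)=z(y)$. The set therefore has at most two members. Each round lost a factor of at most $2^{2k}B$, and $\log B=O(rk^2\log^2k)$. This gives
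$$N^2\le1+k(2k+\log B)=O\big(N^2(\log k)^2/k\big),$$
which is false for large $k$. ∎

In such a grid most entries of a table may still depend on both $x$ and $y$, and they could cancel any hard part of an inner product. We need to control an entire window. The next lemma does this. It is a statement about arrays only.

Let $\Gamma=\{0,1\}\times[Q]$ and $g=\log|\Gamma|$. We call the first component of a letter its *bit*. A *hybrid* of two arrays is an array which agrees in each cell with one of them.

**Lemma 7 (Window).** *Let $0<\alpha\le1$ and let $e$ be a positive integer with $N\ge128e^3g^2/\alpha^3$. Let $\mathcal Y\subseteq\Gamma^{N\times N}$ consist of at least $2^{\alpha N^2}$ arrays whose arrays of bits are pairwise distinct. Then there are a window $W$ of side $e$ and arrays $U^0,U^1\in\Gamma^{e\times e}$ such that:*

1. *$U^0$ and $U^1$ have different bits on a set $A$ of at least $\alpha^2e^2/16$ cells and are equal elsewhere;*
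2. *each entry of $U^0$ or $U^1$ occurs in the same cell of $X[W]$ for some $X\in\mathcal Y$;*
3. *at least half of their $2^{|A|}$ hybrids are of the form $X[W]$ with $X\in\mathcal Y$.*

*Proof.* Choose $X\in\mathcal Y$ and indices $i_1,i_2,\dots,j_1,j_2,\dots\in[N]$ uniformly and independently. Let $\Sigma(s,t)$ consist of $i_1,\dots,i_s$ and $j_1,\dots,j_t$ together with the full contents of these rows and columns of $X$. Put
$$\eta(s,t)=\frac1{N^2}\sum_{i,j}H\big(X(i,j)\mid\Sigma(s,t)\big).$$
This function is nonincreasing in both arguments and takes values in $[0,g]$. By telescoping there is a multiple $s\le32e^3g/\alpha^2$ of $e$ such that
$$\eta(s,s)-\eta(s+e,s+e)\le\frac{\alpha^2}{32e^2}.$$
Let $W=(i_{s+1},\dots,i_{s+e};j_{s+1},\dots,j_{s+e})$ and $Z=(\Sigma(s,s),W)$. Let $\mu_Z$ be the distribution of $X[W]$ given $Z$, and let $\nu_Z$ be the product of its cell marginals.

*The cells are almost independent.* Each cell of $X[W]$ has conditional entropy $\eta(s,s)$ given $Z$. Apply the chain rule in lexicographic order. Every cell before $(u,v)$ lies in an earlier row or an earlier column of the window. Revealing those rows and columns in full can only lower the entropy, so
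$$H(X[W]\mid Z)\ge\sum_{u,v\in[e]}\eta(s+u-1,s+v-1)\ge e^2\,\eta(s+e,s+e).$$
The expected relative entropy $\mathrm{KL}(\mu_Z\|\nu_Z)$ equals $e^2\eta(s,s)-H(X[W]\mid Z)$ and is thus at most $\alpha^2/32$. For any distributions, Jensen's inequality gives $\nu(\operatorname{supp}\mu)\ge2^{-\mathrm{KL}(\mu\|\nu)}\ge1-\mathrm{KL}(\mu\|\nu)$. So a sample from $\nu_Z$ lies outside the support of $\mu_Z$ with overall probability at most $\alpha^2/32$.

*Many bits remain uncertain.* Given $\Sigma(s,s)$, the bits of $X$ have joint entropy at least $\alpha N^2-2sNg\ge\alpha N^2/2$. By subadditivity, the bit in any fixed cell of $X[W]$ has conditional entropy at least $\alpha/2$ given $Z$. A bit that is 1 with probability $\pi$ has entropy at most $2\sqrt{\pi(1-\pi)}$. By Jensen's inequality, two independent samples from $\nu_Z$ therefore have different bits in this cell with probability $\mathbb E[2\pi(1-\pi)]\ge\alpha^2/8$.

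*Choosing the arrays.* Given $Z$, draw $U^0$ and $U$ independently from $\nu_Z$. Let $A$ be the set of cells where their bits differ. Let $U^1$ equal $U$ on $A$ and $U^0$ elsewhere. Then (2) holds.

Exchanging the two samples in a cell preserves both their distribution and the set $A$. So a uniformly random hybrid of $U^0$ and $U^1$ again has distribution $\nu_Z$. Let $\phi$ be the fraction of hybrids outside the support of $\mu_Z$. Then
$$\mathbb E\big[\,|A|/e^2-2\phi\,\big]\ge\alpha^2/8-\alpha^2/16=\alpha^2/16.$$
Any outcome reaching this value satisfies (1) and has $\phi\le1/2$, which gives (3). ∎

## 6 State Explosion

**Theorem 1.** *For every sufficiently large power of two $k$, every scene that is $\equiv_p$-equivalent to the actual world of $\mathcal M_k$ has size greater than $2^k$.*

*Proof.* Suppose otherwise, and take the cut and the sets $\mathsf L,\mathsf R$ from Lemma 6. For $x\in\mathsf L$ and $y\in\mathsf R$, let $X_{x,y}\in\Gamma^{N\times N}$ record in each cell the entry of $z(x|y)$ and the number of a certificate for this value that applies to $x|y$. Here $g=O(k\log k)$.

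We use Lemma 7 with
$$\alpha=\frac1{2k^4},\qquad\rho:=\frac{\alpha^2}{16}=\frac1{64k^8},$$
first for the side $D=k^{23}$ and then for $d=k^{18}$. This is allowed because $128D^3g^2/\alpha^3=O(k^{83}\log^2k)$ is less than $N$. Note that $|\mathsf L|=|\mathsf R|=2^{2\alpha N^2}$. For side $e$ there are at most $2^{2e\log N+2e^2g}$ triples $(W,U^0,U^1)$.

*A window controlled from the right.* For each $x\in\mathsf L$, apply Lemma 7 with side $D$ to $\{X_{x,y}\mid y\in\mathsf R\}$. There are only $2^{O(k^{47}\log k)}$ triples. So one triple, with window $W_R$ say, is obtained for all $x$ in a set $\mathsf L_1$ of size at least $2^{\alpha N^2}$. By (2), the left part of every $x\in\mathsf L_1$ belongs to $L_\gamma$ for all certificates $\gamma$ in this triple.

Fix $x_*\in\mathsf L_1$. For each hybrid of the form $X_{x_*,y}[W_R]$ choose one such $y$, and let $\mathsf R_1$ be the set of these choices. By (1) and (3) we have $|\mathsf R_1|\ge2^{\rho D^2-1}$. The right part of $y\in\mathsf R_1$ belongs to $R_\gamma$ for every $\gamma$ in its hybrid. Therefore, for $x\in\mathsf L_1$ and $y\in\mathsf R_1$, the array
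$$G(y):=z(x|y)[W_R]$$
consists of the bits of that hybrid and does not depend on $x$. The map $G$ is injective.

*A window controlled from the left.* For each $y\in\mathsf R_1$, apply Lemma 7 with side $d$ to $\{X_{x,y}\mid x\in\mathsf L_1\}$. Now there are $2^{O(k^{37}\log k)}$ triples, while $\rho D^2=k^{38}/64$. So one triple, with window $W_L$ and set of cells $A$, is obtained for all $y$ in a set $\mathsf R_2\subseteq\mathsf R_1$ of size at least $2^{\rho D^2/2}$.

Choosing one $x$ per hybrid as before gives $\mathsf L_2\subseteq\mathsf L_1$ of size at least $2^{|A|-1}$ such that on $\mathsf L_2\times\mathsf R_2$ the array
$$F(x):=z(x|y)[W_L]$$
does not depend on $y$. The arrays $F(x)$ are pairwise distinct and agree outside $A$, and $|A|\ge\rho d^2$.

*Aligning the windows.* We use Shearer's inequality [10]: if a random set $J$ contains each coordinate of a random vector $Y$ with probability at least $\lambda$, then $\mathbb E_J H(Y_J)\ge\lambda H(Y)$.

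Let $Y=G(y)$ for uniform $y\in\mathsf R_2$, and let $J=A+\omega$ for a uniform cyclic shift $\omega$ of $[D]\times[D]$. We may take $\lambda=\rho d^2/D^2$, and $H(Y)\ge\rho D^2/2$. So for some $\omega$ the arrays $G(y)$ have at least $2^{\rho^2d^2/2}$ different restrictions to $A+\omega$. Let $\mathsf R_3$ contain one $y$ for each restriction. Let $\tilde W$ be the window of side $d$ formed by the cells $[d]^2+\omega$ of $W_R$.

*The contradiction.* View the restrictions of $F(x)$ to $A$ and of $G(y)$ to $A+\omega$ as vectors $u_x,v_y\in\mathbb F_2^A$. Since $F$ is constant outside $A$, the product test $(W_L,\tilde W)$ has on $\mathsf L_2\times\mathsf R_3$ the value
$$u_x\cdot v_y+f(y)$$
for some function $f$.

If this value is constant on a subset $\mathsf L'\times\mathsf R'$, then the differences of the vectors $u_x$ with $x\in\mathsf L'$ are orthogonal to all $v_y$ with $y\in\mathsf R'$. Both $x\mapsto u_x$ and $y\mapsto v_y$ are injective, so $|\mathsf L'|\cdot|\mathsf R'|\le2^{|A|}$. Covering $\mathsf L_2\times\mathsf R_3$ therefore takes at least
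$$|\mathsf R_3|/2\ \ge\ 2^{\rho^2d^2/2-1}\ =\ 2^{\Omega(k^{20})}$$
such subsets.

But by Lemmas 2 and 3, the certificates for the two values of this test give such a cover with $2^{O(kd\log k)}=2^{O(k^{19}\log k)}$ subsets. ∎

Our main result follows.

**Theorem 2.** *There are a one-state structure $\mathcal F$, an S5 transformer $\mathcal X$ of modal depth one for two agents, an atom $p$ and a constant $\delta>0$ with the following property. For all large $n$, the structure $\mathcal F\times\mathcal X^n$ has a state $s$ such that every scene $(\mathcal G,t)\equiv_p(\mathcal F\times\mathcal X^n,s)$ has size at least $2^{n^\delta}$ in the sense of Definition 4.*

*Proof.* Take $\mathcal M_0$, $\mathcal A$ and $C$ from Lemma 4. Let $\mathcal F$ encode $\mathcal M_0$ and let $\mathcal X=\mathsf{Trf}(\mathcal A)$. Given $n$, let $k$ be the largest power of two with $k^C\le n$. Lemma 4 provides $s$, and Theorem 1 gives size greater than $2^k\ge2^{n^{1/C}/2}$. Take $\delta=1/(2C)$. ∎

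The structure $\mathcal G$ may have any vocabulary containing $p$. It need not be S5, may contain unreachable states, and need not be efficiently computable. Thus no minimization procedure can keep these BDDs polynomial, however much time it is given. By Proposition 1, modal depth one is the least depth at which this happens.

## 7 The Price of Garbage Collection

For boolean transformers the structures of [11] are already small. We now show that their redundant states can be the reason for this.

**Theorem 3.** *There are a structure $\mathcal F$ with vocabulary $V$ and a boolean transformer $\mathcal X$, for one agent and not S5, such that for every $k>40$ the structure $\mathcal F\times\mathcal X^{2k+1}$ has size $O(k)$ and contains a scene with the following properties.*

1. *It is $\equiv_V$-equivalent to a scene with $3k+O(\log k)$ variables.*
2. *Every $\equiv_V$-equivalent scene with at most $2^{3.2k}$ states, in particular every one with at most $3.2k$ variables, has size greater than $2^{k/20}$.*

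*Proof.* The vocabulary has atoms $p,q,\mathsf{sum}$, initially false, and two atoms recording one of three *modes*. There is one initial world per mode, with arrows $\mathit{root}\to\mathit{line}\to\mathit{point}$ and a loop at $\mathit{point}$.

We use two actions whose events consist of a mode and five bits $\alpha,\beta,\xi,\beta^-,\xi^-$. The precondition says that the mode is correct, $p=\xi^-$ and $q=\beta^-$. The postcondition is
$$p:=\xi,\qquad q:=\beta,\qquad\mathsf{sum}:=\mathsf{sum}\oplus\alpha\xi.$$
Root events have all bits zero and line events have $\xi=0$. The arrows between events are these:

- from root events to all line events;
- from a line event to all point events with the same $\alpha$ and $\beta$;
- from a point event to all point events with the same $\alpha$ whose $\beta,\xi$ equal the $\beta^-,\xi^-$ of the source.

In the first action we keep only events with $\alpha=0$. In the second we keep an arrow from a line event only if its target has $\xi=0$. A third action publicly assigns $q:=q\oplus\mathsf{sum}$ and $\mathsf{sum}:=\bot$.

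Let $\mathcal X$ be the transformer of the disjoint union of these actions. Proposition 1 gives the size $O(k)$. Our scene is the root world after applying the first action $k$ times, the second $k$ times and the third once.

*The resulting model.* Worlds are given by a mode and three words $\alpha,\beta,\xi\in\{0,1\}^{2k}$, where the first half of $\alpha$ is zero. The root sees all $2^{3k}$ line worlds $(\alpha,\beta)$. Each of these sees the $2^k$ point worlds $(\alpha,\beta,\xi)$ in which the second half of $\xi$ is zero.

A point world has one successor, obtained by shifting $\beta$ and $\xi$ one place to the right. After $j$ steps, $p$ has the value $\xi_{2k-j}$ and $q$ has the value
$$\zeta_j=\beta_{2k-j}+(\alpha\star\xi)_j,\qquad\text{where }(\alpha\star\xi)_j=\sum_t\alpha_t\,\xi_{t-j}\pmod 2.$$
Bits with nonpositive index count as zero. So the equivalence class of a point world is given by $(\xi,\zeta_0\dots\zeta_{2k-1})$.

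Call the line worlds *lines* and the classes seen from them *points*. There are $2^{3k}$ points, each lying on $2^k$ lines. In total at most $(2k+3)2^{3k}$ classes are reachable from the root. Numbering them in binary proves (1).

The operation $\star$ is bilinear. For nonzero $\alpha$ and $\xi$ with the supports above, $\alpha\star\xi$ is nonzero: consider the last 1 of $\alpha$ and the first 1 of $\xi$. Hence two distinct lines share at most one point. In particular, distinct lines are inequivalent.

*The lower bound.* Suppose $(\mathcal G,s_0)$ is equivalent to our scene, has at most $2^{3.2k}$ states and has size $S\le2^{k/20}$. For each line choose a successor $s$ of $s_0$ representing it. For each point on that line choose a successor $t$ of $s$ representing it. This gives $2^{4k}$ paths $s_0\to s\to t$, with at most $S^4$ colours at each of at most $S$ cuts.

Put $K=2^{k/4}$. Call a chosen path *bad* in each of the following cases.

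- Its line or its point is represented by at least $K$ states. This applies to at most $2^k\cdot2^{3.2k}/K$ paths.
- At some cut, fewer than $K^2$ chosen paths share its last state and its colour. This applies to at most $S^5\,2^{3.2k}K^2$ paths.
- For some $c$, fewer than $2K^2$ chosen paths share its middle state and its colours at both $c$ and $c+1$. This applies to at most $2S^9\,2^{3k}K^2$ paths.

These numbers sum to at most $4\cdot2^{3.95k}<2^{4k}$. Fix a path $s_0\to s\to t$ that is not bad.

At a cut $c$, consider the chosen paths $s_0\to s\to\tilde t$ and $s_0\to\tilde s\to t$ with the same colour as the fixed one. Let $\lambda(c)$ and $\varrho(c)$ be the numbers of left and right parts of these states $\tilde t$. There are at least $K^2$ states $\tilde s$, so they have at least $K$ right parts or at least $K$ left parts.

In the first case, Lemma 1 gives paths $s_0\to s|\tilde s\to\tilde t|t$ for all $\tilde s$ and $\tilde t$. There are at least $K$ states $s|\tilde s$, and $s$ is among them, so they represent at least two lines. Hence all $\lambda(c)$ states $\tilde t|t$ represent the same point as $t$, and $\lambda(c)<K$. In the second case we get $\varrho(c)<K$ by symmetry.

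At the first cut $\lambda$ is 1, and at the last cut $\varrho$ is 1. So there is a $c$ with $\lambda(c)<K$ and $\varrho(c+1)<K$. A state is determined by its left part at $c$, one further bit, and its right part at $c+1$. Thus our path is bad for the third reason, a contradiction. ∎

## 8 Related and Future Work

We showed that a fixed transformer can force superpolynomial BDDs under every encoding, and that minimizing the vocabulary can itself cause an exponential blow-up. Both results concern the worst case. They do not conflict with the good performance on benchmarks reported in [7], nor with removing variables whose value is constant, as in [11, Lemma 1].

The closest work is by Behnke, Gattinger, Ghosh and Wang [6]. They prove that symbolic model checking for DEL is PSPACE-complete and that translating mental programs to BDDs has exponential cost. That lower bound, like the classical ones going back to Bryant [9], concerns a given boolean function on given variables. Liberatore and Schaerf [14] obtain bounds for more general data structures in temporal model checking, but under complexity assumptions. Freely chosen vertex labels have been studied for BDDs of graphs [12,15], where each vertex is still represented by one assignment. We know of no earlier unconditional lower bound that is superpolynomial in the number of updates and holds up to bisimulation over a fixed vocabulary.

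Several of our tools are borrowed. Lemmas 1 and 2 and the final step of Theorem 1 use the rectangle method of communication complexity [13]. Storing data in chains of worlds is familiar from epistemic planning [8]. The splitting argument in Lemma 6 adapts one by Alon, Ben-David, Cesa-Bianchi and Haussler [2]; see also the theory of partial concept classes [3]. Lemma 7 uses conditioning to remove correlations, as in [17]. Its choice of whole rows and columns follows Aldous's analysis of exchangeable arrays [1].

Three questions remain. First, our $\delta$ is very small, and we do not know whether $n$ updates can force size $2^{\Omega(n)}$ under every encoding. Second, it would be good to have Theorem 3 for S5. Third, our proofs use the interleaved order in Lemma 1. They do not cover orders that separate variables from their primed copies, or representations by mental programs.
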